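# A Short Proof of Uniform Asymptotic Normality for Incremental Intervention Effects with Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kennedy and Naimi estimate incremental intervention effects in longitudinal studies with dropout. Their main theorem says that the standardized, cross-fitted estimator converges to a Gaussian process, uniformly in the increment. We give a short proof. Shifting the odds of treatment and removing dropout are the same operation: reweighting by a known factor divided by its conditional mean. In these terms the bias obeys an exact identity, proved by writing one sum in two ways. The identity yields the efficient influence function and a weaker rate condition than the original one. Uniformity follows from the fundamental theorem of calculus, with no entropy calculation. The original proof uses two regularity conditions that its statement omits. We state them, and show by example that the theorem is false if either is dropped.

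## 1 Introduction

An incremental intervention multiplies each subject's odds of treatment by a factor $\delta$ at every timepoint (Kennedy, 2019). Its effect can be estimated without treatment positivity, and is usually reported as a curve in $\delta$ with a confidence band. Kim, Kennedy and Naimi (2019), henceforth KKN, extended the method to studies with dropout. Their Theorem 4.1 gives the efficient influence function. Their Theorem 5.1, the main result, gives the uniform Gaussian limit on which the bands rest.

The difficulty is that the intervention depends on the unknown propensity scores. Following Kennedy (2019), KKN first treat the intervention as known and then add a correction for estimating it. Each part needs its own influence function and its own von Mises expansion, with double sums over timepoints. This takes seven lemmas, and uniformity in $\delta$ then comes from bracketing entropy. The two-part influence function remains in use (e.g., Schmidt and Wikle, 2026), as does Kennedy's route to uniformity (e.g., Zhao et al., 2026).

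We draw on two other lines of work. Díaz and Hejazi (2020) observed that an incremental intervention is an exponential tilt. For one timepoint, Schindl et al. (2024, Section 5.1) write the estimator through the normalizing constant and the tilted mean, and tilted means also appear in Kennedy (2019, Theorem 2). Separately, for interventions that do not depend on the data distribution, telescoping estimating functions and their product biases are well understood (Bang and Robins, 2005; Luedtke et al., 2017; Rotnitzky et al., 2017; Chernozhukov et al., 2022; Díaz et al., 2023). McClean et al. (2025) obtain sequentially doubly robust guarantees for another class of propensity-dependent interventions.

In this paper we regard a study with $t$ timepoints and dropout as a chain of $2t$ tilts. The telescoping argument then applies directly, so there is no correction term to derive and no second-order expansion of the intervention. One identity (Lemma 4.1) gives both the influence function and the bias bound. One classical calculus inequality (Lemma B.1) handles both empirical processes. We use no lemma of KKN or of Kennedy (2019).

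Read literally, KKN's Theorem 5.1 is false. Its proof takes the estimated probabilities of remaining in the study to be bounded away from zero, and the estimated influence function to be Lipschitz in $\delta$. Neither follows from the listed hypotheses, and Appendix A.2 shows that neither can simply be omitted. We prove the full conclusion with these two conditions made explicit.

## 2 Setup

We observe $n$ independent copies of
$$Z=\big(X_1,A_1,R_2,R_2(Y_1,X_2,A_2),\dots,R_{T+1},R_{T+1}Y_T\big)\sim\mathbb P .$$
Here $X_s$ is a covariate vector, $A_s\in\{0,1\}$ is a treatment and $Y_s$ is an outcome. The indicators $1=R_1\ge R_2\ge\dots\ge R_{T+1}$ record presence in the study. Variables lost to dropout are set to zero. Let $H_s$ be everything recorded before $A_s$, including $R_s$.

Fix $t\le T$, put $Y=R_{t+1}Y_t$, and suppose $\mathbb E Y^2<\infty$. On $\{R_s=1\}$ define
$$\pi_s=\mathbb P(A_s=1\mid H_s),\qquad \omega_s=\mathbb P(R_{s+1}=1\mid H_s,A_s).$$
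The intervention replaces $\pi_s$ by
$$q_s=\delta\pi_s/D_s,\qquad\text{where } D_s=\delta\pi_s+1-\pi_s .$$
Since $D_s$ lies between $1$ and $\delta>0$, dividing by it requires no condition on $\pi_s$.

We write $\mathbb Pf=\int f\,d\mathbb P$ and $\|f\|^2=\mathbb Pf^2$, holding any estimated function fixed. The empirical measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$.

## 3 Identification

Throughout we assume positivity for dropout, keeping KKN's label.

**Assumption A3.** $\omega_s\ge\epsilon_\omega$ for all $s\le t$ and some constant $\epsilon_\omega>0$.

The target is the g-formula of Robins (1986), as it appears in KKN's Theorem 3.1. Evaluated from the innermost integral outward, it is $\psi_t(\delta)=\mathbb E V_1$, where $V_{t+1}=Y$ and
$$m_s(H_s,A_s)=\mathbb E(V_{s+1}\mid H_s,A_s,R_{s+1}=1),\qquad V_s=q_sm_s^1+(1-q_s)m_s^0 . \tag{1}$$
Here $m_s^a=m_s(H_s,a)$, and $m_s$ alone means $m_s(H_s,A_s)$. On $\{R_s=0\}$ we set $\pi_s=0$, $\omega_s=1$ and $m_s^0=m_s^1=0$, for true and estimated functions alike. KKN's other identifying assumptions serve to interpret $\psi_t(\delta)$ causally and play no role in its estimation.

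Now split each timepoint into a treatment step and a dropout step:

| Step $j$ | Past $\mathcal F_j$ | Factor $g_j$ | Normalizer $d_j$ | Value $v_j$ |
|---|---|---|---|---|
| $2s-1$ | $\sigma(H_s)$ | $\delta^{A_s}$ | $D_s$ | $V_s$ |
| $2s$ | $\sigma(H_s,A_s)$ | $\mathbf 1(R_{s+1}=R_s)$ | $\omega_s$ | $m_s$ |

Put $\mathcal F_{2t+1}=\sigma(Z)$ and $v_{2t+1}=Y$. Each $g_j$ is a known, bounded, $\mathcal F_{j+1}$-measurable function, and each $d_j$ is bounded away from zero. For both kinds of step, the definitions say that
$$\mathbb E(g_j\mid\mathcal F_j)=d_j,\qquad \mathbb E\{g_j(v_{j+1}-v_j)\mid\mathcal F_j\}=0. \tag{2}$$
Iterating gives
$$v_j=\mathbb E\Big(Y\prod_{i=j}^{2t}\frac{g_i}{d_i}\,\Big|\,\mathcal F_j\Big). \tag{3}$$
In particular, each $v_j$ is square integrable.

## 4 Efficiency Theory

For $j\le2t$, let $\tilde d_j$ and $\tilde v_j$ be any $\mathcal F_j$-measurable functions, with $\tilde d_j$ bounded below by a positive constant and $\tilde v_j$ integrable. Put $\tilde v_{2t+1}=Y$, $\tilde W_0=1$ and $\tilde W_j=\prod_{i\le j}g_i/\tilde d_i$. Define
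$$\Phi(\tilde d,\tilde v)=\tilde v_1+\sum_{j=1}^{2t}\tilde W_j(\tilde v_{j+1}-\tilde v_j). \tag{4}$$
Summation by parts gives a second form,
$$\Phi(\tilde d,\tilde v)=\tilde W_{2t}Y+\sum_{j=1}^{2t}(\tilde W_{j-1}-\tilde W_j)\,\tilde v_j. \tag{5}$$

Any nuisance functions $\eta=(\pi,m,\omega)$, correct or not, determine a pair $(d,v)$ through the table and the formula for $V_s$ in (1). The resulting $\Phi$ is exactly KKN's function $\varphi(Z;\eta,\delta,t)$, as we check in Appendix A.1. We write $\varphi_\delta$ for its value at the truth. The next result gives its bias everywhere else.

**Lemma 4.1.** *For any distribution satisfying A3 and $\mathbb E|Y|<\infty$,*
$$\mathbb P\,\Phi(\tilde d,\tilde v)-\psi_t(\delta)=\sum_{j=1}^{2t}\mathbb P\Big\{\frac{\tilde W_{j-1}}{\tilde d_j}\,(\tilde d_j-d_j)(\tilde v_j-v_j)\Big\}. \tag{6}$$

The proof is in Appendix B.1. Thus $\Phi$ is unbiased when either $\tilde d=d$ or $\tilde v=v$. This fact identifies the efficient influence function.

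**Theorem 4.1.** *Let $d\mathbb P_\epsilon=(1+\epsilon h_\epsilon)\,d\mathbb P$ be distributions satisfying A3 with a common constant, where $h_\epsilon\to h$ in $L_2(\mathbb P)$ as $\epsilon\to0$. Then*
$$\frac{d}{d\epsilon}\psi_t(\delta;\mathbb P_\epsilon)\Big|_{\epsilon=0}=\mathbb P\big[\{\varphi_\delta-\psi_t(\delta)\}h\big].$$
*Consequently $\varphi_\delta-\psi_t(\delta)$ is the efficient influence function in the nonparametric model.*

The proof is in Appendix B.2.

**Remark 1.** Lemma 4.1 does not give double robustness in $(\pi,m)$. The estimate of $V_s$ is built from $\hat\pi_s$, so an error in $\hat\pi_s$ enters both factors of (6).

## 5 Estimation and Inference

### 5.1 The Estimator

Split the sample, independently of the data, into a fixed number $K$ of folds with sizes $n_k$. Let $\hat\eta_{-k}$ be fitted outside fold $k$, with $\hat\pi_s\in[0,1]$ and $\hat\omega_s\in(0,1]$. Only the regressions $\hat m_s$ may depend on $\delta$. Put $\hat\varphi_{k,\delta}=\varphi(\cdot\,;\hat\eta_{-k},\delta,t)$, and let $\mathbb P^{(k)}$ and $\mathbb G^{(k)}$ be the empirical measure and process of fold $k$. KKN's estimator and variance estimator are
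$$\hat\psi_t(\delta)=\sum_k\frac{n_k}{n}\mathbb P^{(k)}\hat\varphi_{k,\delta},\qquad \hat\sigma^2(\delta,t)=\sum_k\frac{n_k}{n}\mathbb P^{(k)}\{\hat\varphi_{k,\delta}-\hat\psi_t(\delta)\}^2 .$$
The error has the usual cross-fitting decomposition
$$\sqrt n\{\hat\psi_t(\delta)-\psi_t(\delta)\}=\mathbb G_n\varphi_\delta+\sum_k\sqrt{\frac{n_k}{n}}\,\mathbb G^{(k)}(\hat\varphi_{k,\delta}-\varphi_\delta)+\sum_k\frac{n_k}{\sqrt n}\{\mathbb P\hat\varphi_{k,\delta}-\psi_t(\delta)\}. \tag{7}$$
From now on we drop the index $k$ from estimates. Conditions on them apply to every fold.

### 5.2 Asymptotic Theory

The two conditions mentioned in the introduction are as follows.

**Assumption B1.** $\hat\omega_s\ge c$ for all $s\le t$ and some constant $c>0$.

**Assumption B2.** $|\hat\varphi_\delta(z)-\hat\varphi_{\delta'}(z)|\le\hat L(z)|\delta-\delta'|$ over the range of increments considered, with $\|\hat L\|=O_{\mathbb P}(1)$.

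Let $\sigma^2(\delta,t)=\operatorname{Var}(\varphi_\delta)$. We take it to be positive, as the standardization requires.

**Theorem 5.1.** *Suppose A3 and B1 hold, together with the following.*

1. *$\mathcal D=[\delta_l,\delta_u]$ with $0<\delta_l\le\delta_u<\infty$.*
2. *$|\hat m_s^a|\le C$ for all $s\le t$, $a\in\{0,1\}$ and $\delta\in\mathcal D$.*
3. *$\sup_{\mathcal D}|\hat\sigma^2/\sigma^2-1|=o_{\mathbb P}(1)$ and $\sup_{\mathcal D}\|\hat\varphi_\delta-\varphi_\delta\|=o_{\mathbb P}(1)$.*
4. *For every $s\le t$,*
$$\|\hat\pi_s-\pi_s\|^2+\sup_{\mathcal D}\|\hat m_s-m_s\|\,\big(\|\hat\pi_s-\pi_s\|+\|\hat\omega_s-\omega_s\|\big)=o_{\mathbb P}(n^{-1/2}).$$

*Then*
$$\frac{\hat\psi_t(\delta)-\psi_t(\delta)}{\hat\sigma(\delta,t)/\sqrt n}\rightsquigarrow\mathbb G(\delta,t)$$
*in the sense of finite-dimensional distributions. Under B2 the convergence holds in $\ell^\infty(\mathcal D)$. It is joint over all $t\le T$ for which the hypotheses hold. The limit is the centered Gaussian process with*
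$$\mathbb E\{\mathbb G(\delta_1,t_1)\mathbb G(\delta_2,t_2)\}=\operatorname{Corr}\{\varphi(Z;\eta,\delta_1,t_1),\varphi(Z;\eta,\delta_2,t_2)\}.$$

The proof is in Appendix B.3. Conditions 1–4 follow from KKN's conditions with the same numbers.

- KKN bound both $m_s$ and $\hat m_s$. We read their bound as applying at both treatment values, since the estimator evaluates both. Our moment condition follows from bounded $m_s$ and finite $\sigma$, by (5), because $W_{2t}$ is bounded away from zero on $\{R_{t+1}=1\}$.
- KKN's condition 3 has the supremum inside the norm.
- KKN's condition 4 requires $(\sup_{\mathcal D}\|\hat m_s-m_s\|+\|\hat\pi_s-\pi_s\|)(\|\hat\pi_r-\pi_r\|+\|\hat\omega_r-\omega_r\|)=o_{\mathbb P}(n^{-1/2})$ for all $r\le s$. We need only $r=s$, and no product of the errors in $\pi$ and $\omega$.

The error in $\hat m_s$ is measured only at the treatment actually received. This matters when treatment positivity fails.

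**Remark 2.** Both B1 and B2 are used in KKN's Appendix F.5. Their final remainder bound absorbs the factors $1/\hat\omega_s$ into a constant, which is B1. Their empirical process argument takes $\varphi$ to be Lipschitz in $\delta$ for arbitrary nuisance functions, which is B2. The derivative bounds offered for this hold $m_s$ fixed, although $m_s$ and $\hat m_s$ vary with $\delta$ when $s<t$.

**Remark 3.** Under B1 and conditions 1–2, B2 holds whenever each $\hat m_s^a$ is Lipschitz in $\delta$ with a constant whose norm is $O_{\mathbb P}(1)$. Indeed, (5) expresses $\hat\varphi_\delta$ as a linear combination of $Y$ and the $\hat m_s^a$, with uniformly bounded and uniformly Lipschitz coefficients. This covers $t=1$ with any bounded outcome regression that does not involve $\delta$. By backward induction in (1), it also covers sequential regression by weighted averages whose weights do not involve $\delta$, such as nearest neighbors.

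## 6 Discussion

The proof is short because the factors $g_j$ are known. All dependence of the weights on $\mathbb P$ lies in the normalizers $d_j$, which are functions of the past and pass through conditional expectations. Lemma 4.1 uses only (2), so it also applies to other bounded tilts with normalizers bounded away from zero, including increments that vary with time and history.

Like the original theorem, ours keeps $t$ fixed. KKN's separate variance comparison for growing $T$ (their Theorem 6.1) is not used. It assumes $\pi_s\equiv p\in(0,1)$, no dropout and $|Y|\le b$. Its upper bound is the inequality
$$\operatorname{Var}(W_{2T}Y)\le b^2\,\mathbb EW_{2T}^2=b^2\Big\{\frac{\delta^2p+1-p}{(\delta p+1-p)^2}\Big\}^T,$$
divided by the variance of the always-treated estimator. Its lower bound is positive for $\delta>1$ and does not hold in general, since $Y=\delta^{-\sum_sA_s}$ makes $W_{2T}Y$ constant. Because (6) is exact for every $t$, it may be a useful starting point for a limit theorem with a growing horizon.

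# Appendix

## A Additional Technical Results

### A.1 Agreement with the original formula

KKN define
$$\varphi=\sum_{s=1}^t\frac{B_s}{\delta^{A_s}}\prod_{r=1}^s\frac{\delta^{A_r}R_r}{D_r\omega_r}+Y\prod_{r=1}^t\frac{\delta^{A_r}R_r}{D_r\omega_r},$$
where
$$B_s=\frac{\delta(m_s^1-m_s^0)(A_s-\pi_s)\omega_s}{D_s}+\delta m_s^1(\pi_s\omega_s-A_sR_{s+1})+m_s^0\{(1-\pi_s)\omega_s-(1-A_s)R_{s+1}\}.$$
Checking $A_s=0$ and $A_s=1$ shows that $\delta(m_s^1-m_s^0)(A_s-\pi_s)/D_s=\delta^{A_s}(m_s-V_s)$. Hence
$$B_s=\omega_s\delta^{A_s}(m_s-V_s)+\omega_sD_sV_s-R_{s+1}\delta^{A_s}m_s .$$
Since $W_{2s}=R_{s+1}\prod_{r\le s}\delta^{A_r}/(D_r\omega_r)$, the $s$th summand of $\varphi$ is
$$W_{2s-1}(m_s-V_s)+W_{2s-2}V_s-W_{2s}m_s .$$
These are terms $2s-1$ and $2s$ of the sum in (5), and the last term of $\varphi$ is $W_{2t}Y$. The calculation is algebraic, so it holds for estimated nuisance functions too.

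### A.2 Neither B1 nor B2 can be dropped

Take any $t$ and $\mathcal D=[2,3]$, with no dropout. Let $X_1$ be uniform on $[0,1]$, the $A_s$ be fair coins and $Y_t$ be a fair sign, all independent. Let all other variables be constant. Then $m_s=0$, $\psi_t=0$, $\varphi_\delta=W_{2t}Y$ and $\sigma\ge1$. Any nuisance function not mentioned below is estimated by its true value.

Both examples have $\|\sup_\delta|\hat\varphi_\delta-\varphi_\delta|\|\to0$. Also, $\varphi_\delta$ is a uniformly bounded function of finitely many binary variables. So $\sup_\delta|\mathbb G_n\varphi_\delta|=O_{\mathbb P}(1)$, and the sample variance of $\varphi_\delta$ converges uniformly. Markov's inequality and the triangle inequality then give uniform consistency of $\hat\sigma$. Thus KKN's conditions 1–3 hold in both examples.

*Example 1 (B1 holds, B2 fails).* Let $b_l(x)$ be the $l$th binary digit of $x$. Put $l(\delta)=\lfloor1/(\delta-2)\rfloor$ for $\delta>2$, and $l(2)=1$. Set $\hat m_1^0=\hat m_1^1=n^{-1/3}b_{l(\delta)}(X_1)$. All products in KKN's condition 4 vanish, and (5) gives
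$$\hat\varphi_\delta-\varphi_\delta=n^{-1/3}\,\frac{\delta-1}{\delta+1}\,(1-2A_1)\,b_{l(\delta)}(X_1).$$
The digits are independent fair coins. So almost surely some $l$ has $b_l(X_1)=1-A_1$ for all $n$ subjects. Every $l\ge1$ equals $l(\delta)$ for some $\delta\in\mathcal D$, and therefore
$$\sup_\delta\sqrt n\,\hat\psi_t(\delta)\ge\tfrac13n^{1/6}\,\mathbb P_n(1-A_1)-O_{\mathbb P}(1)\to\infty$$
in probability. Convergence in $\ell^\infty(\mathcal D)$ fails.

*Example 2 (B2 holds, B1 fails).* On $E_n=\{X_1\le n^{-3/5}\}$ set $\hat m_1^0=\hat m_1^1=1$ and $\hat\omega_1=n^{-1/5}$. Use the true values elsewhere. The only nonzero product in KKN's condition 4 is at most $n^{-3/5}$. Both $\hat\varphi_\delta-\varphi_\delta$ and its derivative in $\delta$ are bounded by a constant times $n^{1/5}\mathbf 1_{E_n}$, whose norm is $n^{-1/10}$. So B2 holds, and the first two terms of (7) are $O_{\mathbb P}(1)$ at each $\delta$. Only $j=2$ contributes to (6), giving
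$$\sqrt n\{\mathbb P\hat\varphi_\delta-\psi_t(\delta)\}=\sqrt n\,(1-n^{1/5})\,n^{-3/5}\to-\infty .$$
Even pointwise convergence fails.

## B Proofs

### B.1 Proof of Lemma 4.1

The weight $\tilde W_j$ is $g_j$ times a bounded $\mathcal F_j$-measurable function. So (4) and the second equation in (2) give $\mathbb P\,\Phi(\tilde d,v)=\mathbb Pv_1=\psi_t(\delta)$. By (5),
$$\Phi(\tilde d,\tilde v)-\Phi(\tilde d,v)=\sum_{j=1}^{2t}\tilde W_{j-1}\Big(1-\frac{g_j}{\tilde d_j}\Big)(\tilde v_j-v_j).$$
Conditioning the $j$th term on $\mathcal F_j$ replaces $g_j$ by $d_j$, which gives (6). ∎

### B.2 Proof of Theorem 4.1

Let $d^\epsilon$ be the normalizers under $\mathbb P_\epsilon$, in versions uniformly bounded above and away from zero. Each $v_j$, including $Y$, is $\mathbb P_\epsilon$-integrable by Cauchy–Schwarz. The function $\Phi(d^\epsilon,v)$ has the correct normalizers for $\mathbb P_\epsilon$ and the correct values for $\mathbb P$. Applying Lemma 4.1 under each distribution gives
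$$\psi_t(\delta;\mathbb P_\epsilon)-\psi_t(\delta;\mathbb P)=(\mathbb P_\epsilon-\mathbb P)\,\Phi(d^\epsilon,v)=\epsilon\,\mathbb P\{h_\epsilon\Phi(d^\epsilon,v)\}.$$
By the definition of $d_j^\epsilon$, we have $\mathbb E\{(g_j-d_j^\epsilon)(1+\epsilon h_\epsilon)\mid\mathcal F_j\}=0$. Hence
$$d_j^\epsilon-d_j=\epsilon\,\mathbb E\{(g_j-d_j^\epsilon)h_\epsilon\mid\mathcal F_j\}\to0\quad\text{in }L_2(\mathbb P).$$
The functions $\Phi(d^\epsilon,v)$ are dominated by a constant times $\sum_{j\le 2t+1}|v_j|$, so they converge to $\varphi_\delta$ in $L_2(\mathbb P)$. The derivative is therefore $\mathbb P(h\varphi_\delta)$. This is the stated expression, because $\mathbb Ph=0$.

Every bounded mean-zero $h$ is the score of such a path, with $h_\epsilon=h$ and $\epsilon$ small. These scores are dense among the mean-zero functions in $L_2(\mathbb P)$. The gradient $\varphi_\delta-\psi_t(\delta)$ lies in that space, so it is the efficient influence function. ∎

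### B.3 Proof of Theorem 5.1

We use the following form of the one-dimensional Sobolev inequality. The device is classical, and is familiar from Gallagher's (1967) proof of the large sieve.

**Lemma B.1.** *Suppose $|f_\delta(z)-f_{\delta'}(z)|\le L(z)|\delta-\delta'|$ on $[a,b]$, with $\|L\|<\infty$ and $\rho=\sup_\delta\|f_\delta\|<\infty$. Then for every $n$,*
$$\mathbb E\sup_{\delta\in[a,b]}(\mathbb G_nf_\delta)^2\le\rho^2+2(b-a)\rho\|L\| .$$

*Proof.* Write $f_\delta=f_a+\int_a^\delta\dot f_u\,du$, with $\dot f$ jointly measurable and $|\dot f_u|\le L$. By Fubini's theorem, $\mathbb G_nf_\delta=\mathbb G_nf_a+\int_a^\delta\mathbb G_n\dot f_u\,du$. The fundamental theorem of calculus, applied to the square, gives
$$\sup_\delta(\mathbb G_nf_\delta)^2\le(\mathbb G_nf_a)^2+2\int_a^b|\mathbb G_nf_u|\,|\mathbb G_n\dot f_u|\,du .$$
Take expectations, and use Cauchy–Schwarz with $\mathbb E(\mathbb G_nf)^2\le\|f\|^2$. ∎

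We now treat the three terms of (7), from last to first. Constants in $\lesssim$ depend only on $t$, $\mathcal D$, $C$, $c$ and $\epsilon_\omega$.

**Part 1: the bias.** By (1),
$$\hat V_s-V_s=(\hat q_s-q_s)(\hat m_s^1-\hat m_s^0)+\mathbb E\Big\{\frac{\delta^{A_s}}{D_s}(\hat m_s-m_s)\,\Big|\,H_s\Big\},$$
with the estimates held fixed. Since $\hat q_s-q_s=\delta(\hat\pi_s-\pi_s)/(\hat D_sD_s)$, condition 2 gives $\|\hat V_s-V_s\|\lesssim\|\hat\pi_s-\pi_s\|+\|\hat m_s-m_s\|$. Also $\hat D_s-D_s=(\delta-1)(\hat\pi_s-\pi_s)$, and the weights in (6) are bounded by B1. Lemma 4.1 and Cauchy–Schwarz yield
$$|\mathbb P\hat\varphi_\delta-\psi_t(\delta)|\lesssim\sum_{s=1}^t\Big\{\|\hat\pi_s-\pi_s\|^2+\|\hat m_s-m_s\|\big(\|\hat\pi_s-\pi_s\|+\|\hat\omega_s-\omega_s\|\big)\Big\}.$$
By condition 4, the last term of (7) is $o_{\mathbb P}(1)$ uniformly on $\mathcal D$.

**Part 2: the cross-fitted term.** Each ratio $g_i/d_i$ is uniformly bounded and uniformly Lipschitz in $\delta\in\mathcal D$. Compute (3) with one regular conditional distribution for all $\delta$. Then $|v_j|$ and its Lipschitz constant in $\delta$ are both $\lesssim\mathbb E(|Y|\mid\mathcal F_j)$. By (4), $\varphi_\delta(z)$ is Lipschitz in $\delta$ with a constant $L(z)$ satisfying $\|L\|<\infty$.

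Condition on the split and on the data outside fold $k$. Put $\rho_n=\sup_\delta\|\hat\varphi_\delta-\varphi_\delta\|$, which is $o_{\mathbb P}(1)$ by condition 3. At each $\delta$, the conditional second moment of $\mathbb G^{(k)}(\hat\varphi_\delta-\varphi_\delta)$ is at most $\rho_n^2$. Under B2, Lemma B.1 bounds the conditional second moment of its supremum norm by
$$\rho_n^2+2(\delta_u-\delta_l)\,\rho_n\,(\|\hat L\|+\|L\|)=o_{\mathbb P}(1).$$
Apply Markov's inequality conditionally, and then bounded convergence to the conditional probabilities. The middle term of (7) is thus $o_{\mathbb P}(1)$ at each $\delta$, and uniformly so under B2.

**Part 3: the leading term.** We use the standard criterion for weak convergence (van der Vaart, 1998, Theorem 18.14). Bounded processes converge weakly in $\ell^\infty$ to a tight limit if two conditions hold. First, their finite-dimensional distributions converge. Second, for all $\alpha,\beta>0$, the index set has a finite partition such that the largest oscillation within a cell exceeds $\alpha$ with limiting upper probability at most $\beta$.

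For $\mathbb G_n\varphi_\delta$, the first condition is the multivariate central limit theorem. For the second, cut $\mathcal D$ into $M$ intervals $I_i$ of length $\Delta=(\delta_u-\delta_l)/M$, with left endpoints $a_i$. Apply Lemma B.1 to $\varphi_\delta-\varphi_{a_i}$ on $I_i$, where $\rho\le\Delta\|L\|$, and sum over $i$:
$$\mathbb E\max_i\sup_{\delta\in I_i}\{\mathbb G_n(\varphi_\delta-\varphi_{a_i})\}^2\le3M\Delta^2\|L\|^2=\frac{3(\delta_u-\delta_l)^2\|L\|^2}{M}.$$
This tends to zero as $M\to\infty$, uniformly in $n$. Hence $\mathbb G_n\varphi_\delta$ converges in $\ell^\infty(\mathcal D)$ to the centered Gaussian process with the covariance of $\varphi_\delta$. Partitioning $\mathcal D$ for each of the finitely many $t$ gives joint convergence.

Finally, $|\sigma(\delta,t)-\sigma(\delta',t)|\le\|L\|\,|\delta-\delta'|$. So $\sigma$ is continuous and positive on $\mathcal D$, and hence bounded away from zero. Divide (7) by $\hat\sigma$. Condition 3 and Slutsky's lemma give both the finite-dimensional and the uniform assertions. ∎
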